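\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Minimax Dynamic Regret of Online Service Caching with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server hosts at most $M$ services and sees the requests of the next $W$ time slots. It pays $\alpha$ to forward a request and up to $\beta=\kappa\alpha$ to instantiate a service. Fan, Hou and Mai bounded the dynamic regret of this problem in terms of the horizon $T$ and the path length $H_T$ of the most popular services. We determine the best possible regret in their model up to absolute constants. With at most $U$ requests per slot, and outside some boundary ranges of the parameters, it is the minimum of $\beta H_T$, $\beta\kappa H_T/W$, $\beta\sqrt{\kappa H_TT}/W$, $\beta\min\{M,\kappa\}T/W$ and $\alpha UT$. One efficient deterministic algorithm attains the first four terms without knowing $H_T$, and the empty cache attains the last. The matching lower bound holds for all randomized algorithms. We also determine the rate when request counts may be tied and when there are no predictions.
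\end{abstract}

\section{Introduction}

An edge server can answer a request locally only if the requested service is installed on it. Storage is scarce, demand drifts, and installing a service is expensive. The server must therefore judge whether a change in demand will last long enough to pay for a reconfiguration. A forecast helps with this judgment, and it is natural to ask how much a forecast of $W$ slots is worth.

Fan, Hou and Mai \cite{fhm} studied this question through dynamic regret, the excess cost over the best caching sequence in hindsight. For $N$ services, their randomized algorithm ROSC, run with $K$ sample paths, has expected regret at most
\begin{align}
&\Big(\frac{6\sqrt{2M}\,\beta(1+3\kappa)}{W}+3\beta N\Big)\sqrt{H_TT}\nonumber\\
&\qquad+\frac{(\alpha U+6\beta N)T}{K}+2\beta H_T \label{eq:old}
\end{align}
\cite[Theorem~1]{fhm}. This bound does not vanish as $W$ grows, and no lower bound accompanies it. General methods for problems with switching costs do better. As Section~\ref{sec:related} explains, they yield regret of order
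\begin{equation}
\min\Big\{\beta H_T,\ \frac{\beta\kappa H_T}{W},\ \frac{\beta MT}{W}\Big\}, \label{eq:known}
\end{equation}
and we take \eqref{eq:known} as the bound to beat.

In this paper, we show that the minimax regret in the model of \cite{fhm} is, up to absolute constants,
\begin{align}
\min\Big\{&\beta H_T,\ \frac{\beta\kappa H_T}{W},\ \frac{\beta\sqrt{\kappa H_TT}}{W},\nonumber\\
&\frac{\beta\min\{M,\kappa\}T}{W},\ \alpha UT\Big\}. \label{eq:rate}
\end{align}
For $W\ge\kappa$, the rate is first linear in $H_T$, then grows like $\sqrt{H_T}$, and finally saturates. It can be polynomially smaller than \eqref{eq:known}. For example, if $W\ge\kappa$ and $H_T=MT/\kappa$, then \eqref{eq:known} equals $\beta MT/W$, while \eqref{eq:rate} is at most $\beta\sqrt M\,T/W$.

We make four contributions. First, we give a deterministic algorithm that attains the first four terms of \eqref{eq:rate}. It equals the offline optimum in cost when $W\ge8\kappa$ and popularity changes slowly enough within each window, even if $H_T$ is linear in $T$. Second, we prove a lower bound that matches \eqref{eq:rate} in all parameters simultaneously. Third, we show that the assumption in \cite{fhm} that the largest request counts are distinct affects the rate. If only the set of the top $M$ services is unique, the rate is the minimum of \eqref{eq:known} and $\alpha UT$. With arbitrary ties, the term $\beta\kappa H_T/W$ is lost as well. Fourth, we settle the case $W=0$, where \eqref{eq:old} gives no bound.

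Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the model. Sections~\ref{sec:alg} and~\ref{sec:upper} present and analyze the algorithm. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:impl} bounds the running time, and Section~\ref{sec:end} concludes. The paper is theoretical and reports no simulations.

\section{Related Work}\label{sec:related}

Many regret bounds for caching use a fixed cache as the benchmark, for example those of Paschos \textit{et al.} \cite{paschos} and Mukhopadhyay and Sinha \cite{ms}. Dynamic regret with switching costs is studied by Zhang \textit{et al.} \cite{zhang21,zhang26} and by Mhaisen and Iosifidis \cite{mi}. Their bounds depend on the movement of the comparator and do not involve a window length. Li \textit{et al.} \cite{li} obtain upper and lower bounds that decay exponentially in $W$ for strongly convex, smooth costs with quadratic switching costs. Our lower bound rules out such decay for service caching.

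The three terms of \eqref{eq:known} come from known methods. The first is attained by moving to the minimizer of each slot's cost, a rule analyzed in \cite{lgw,zhang21}. The second follows from the work of Lin, Goel and Wierman \cite{lgw}, who build on averaging fixed horizon control \cite{afhc}. Their randomized Synchronized Fixed Horizon Control (SFHC) visits the current minimizer periodically, with a random offset, and plans optimally between visits. It is $(1+O(1/W))$-competitive under a growth condition. Applied to the excess costs of Section~\ref{sec:model}, their argument gives expected regret $O(\beta\kappa H_T/W)$. The third term follows by charging one full reconfiguration per planning window, as in Wang \textit{et al.} \cite{wang}, who choose the windows according to forecast uncertainty. We take the idea of synchronization from \cite{lgw}. Our choice of synchronization slots uses the argument of the rising sun lemma \cite{riesz}.

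Shi \textit{et al.} \cite{shi} prove a lower bound on the competitive ratio with look-ahead for problems with covering constraints. It also involves the ratio of switching cost to service cost, but it is not a regret bound under a path length budget. The dual variables in our lower bound are related to the clipped cumulative cost difference that Lu \textit{et al.} \cite{chase} use to schedule a generator.

\section{System Model}\label{sec:model}

We use the model of \cite{fhm} and identify sets of services with their indicator vectors. There are $N>M$ services. In slot $t=1,\dots,T$, service $n$ receives an integer number $\lambda_{n,t}\ge0$ of requests, where $\sum_n\lambda_{n,t}\le U$. Write $\Lambda_t=[\lambda_{1,t},\dots,\lambda_{N,t}]$. The server caches a set $X_t$ with $|X_t|\le M$, and $X_0=\emptyset$.

Instantiating service $n$ costs $\beta_n\ge0$. Let $\beta:=\max_n\beta_n>0$ and $\kappa:=\beta/\alpha$. The cost of changing the cache from $X$ to $Y$ is $c(X,Y):=\sum_{n\in Y\setminus X}\beta_n$, which satisfies the triangle inequality. The total cost is
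\[
C(X_{1:T}):=\sum_{t=1}^T\Big(\alpha\sum_{n\notin X_t}\lambda_{n,t}+c(X_{t-1},X_t)\Big).
\]

\begin{definition}
An online algorithm $\xi$ with window $W$ chooses $X_t$, possibly at random, from $X_{1:t-1}$ and $\Lambda_{1:t+W-1}$. Its dynamic regret is $Reg(\xi):=E[C(X_{1:T})]-C(X^*_{1:T})$, where $X^*_{1:T}$ is a feasible sequence of minimum cost.
\end{definition}

Let $\Theta_t$ be the set of the $M$ most requested services in slot $t$, with ties broken by index, and let $\Theta_0=\emptyset$. The path length $\sum_{t=1}^T\|\Theta_t-\Theta_{t-1}\|_1$ is at most $H_T$. For $1\le a\le b$, let
\[
V(a,b):=\sum_{t=a+1}^b|\Theta_t\setminus\Theta_{t-1}|
\]
count the replacements between slots $a$ and $b$. Then $M+2V(1,T)\le H_T$.

The \emph{excess} of a feasible set $Y$ in slot $t$ is
\[
e_t(Y):=\sum_{n\in\Theta_t}\lambda_{n,t}-\sum_{n\in Y}\lambda_{n,t}\ge0.
\]
With $C_0:=\alpha\sum_t\sum_{n\notin\Theta_t}\lambda_{n,t}$, every feasible sequence satisfies
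\begin{equation}
C(Y_{1:T})=C_0+\sum_{t=1}^T\big(\alpha e_t(Y_t)+c(Y_{t-1},Y_t)\big). \label{eq:excess}
\end{equation}

We consider three conditions on ties, from strongest to weakest.
\begin{itemize}
\item[(A)] The $M+1$ largest entries of each $\Lambda_t$ are distinct. This is the assumption of \cite{fhm}.
\item[(B)] The $M$th largest entry of each $\Lambda_t$ exceeds the $(M+1)$th.
\item[(C)] Ties are unrestricted.
\end{itemize}
For $W\ge1$, the corresponding rates are
\begin{align*}
\Psi_C&:=\min\{\beta H_T,\ \beta MT/W\},\\
\Psi_B&:=\min\{\Psi_C,\ \beta\kappa H_T/W\},\\
\Psi_A&:=\min\{\Psi_B,\ \beta\sqrt{\kappa H_TT}/W,\ \beta\kappa T/W\}.
\end{align*}
We write $\Psi$ for the rate of the condition in force. Thus \eqref{eq:known} is $\Psi_B$, and \eqref{eq:rate} is $\min\{\Psi_A,\alpha UT\}$.

\section{Adaptively Synchronized Service Caching}\label{sec:alg}

The algorithm works in stages, and each stage has two components. The first selects a slot $\tau$ in the window such that popularity changes slowly on every interval of the stage that ends at $\tau$. The second computes the cheapest way to arrive at $\Theta_\tau$ in slot $\tau$. Algorithm~\ref{alg} gives the details. It does not use $H_T$, $U$ or the condition on ties, and it uses $T$ only to recognize the last stage.

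\begin{algorithm}
\caption{Adaptively Synchronized Caching (ASC)}\label{alg}
\begin{algorithmic}[1]
\STATE $s\leftarrow0$
\WHILE{$s+W<T$}
\STATE Read $\Lambda_{s+1:s+W}$ and compute $\Theta_{s+1},\dots,\Theta_{s+W}$
\STATE $\rho\leftarrow2V(s+1,s+W)/W$
\STATE $\tau\leftarrow$ the largest minimizer of $Q(t):=V(s+1,t)-\rho t$ over $s<t\le s+W$
\STATE Play a cheapest feasible sequence $X_{s+1:\tau}$ that starts from $X_s$ and has $X_\tau=\Theta_\tau$
\STATE $s\leftarrow\tau$
\ENDWHILE
\STATE Play a cheapest feasible $X_{s+1:T}$ that starts from $X_s$
\end{algorithmic}
\end{algorithm}

Each stage is planned in slot $s+1$ from $\Lambda_{s+1:s+W}$, so ASC is an online algorithm. Let $0=s_0<s_1<\dots<s_J<T$ be the successive values of $s$. For $1\le j\le J$, stage $j$ consists of the slots $s_{j-1}<t\le s_j$. Put $V_j:=V(s_{j-1}+1,s_{j-1}+W)$ and $\rho_j:=2V_j/W$.

\begin{lemma}\label{lem:slots}
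For $1\le j\le J$, we have $s_j-s_{j-1}\ge W/2$, and $V(a,s_j)\le\rho_j(s_j-a)$ for every slot $a$ of stage $j$. Moreover, $J\le2T/W$ and $\sum_jV_j\le H_T$.
\end{lemma}
\begin{IEEEproof}
Write $s=s_{j-1}$ and $\tau=s_j$. The bound on $V(a,\tau)$ is the inequality $Q(\tau)\le Q(a)$. If $\rho_j=0$, then $Q$ is constant and $\tau=s+W$. Otherwise, $Q(\tau)\le Q(s+W)$ gives
\[
\rho_j(s+W-\tau)\le V(\tau,s+W)\le V_j=\rho_jW/2,
\]
so $\tau-s\ge W/2$. Hence $J\le2T/W$. Since $s_{j+1}\ge s_{j-1}+W$, each slot lies in at most two of the windows. Therefore $\sum_jV_j\le2V(1,T)\le H_T$.
\end{IEEEproof}

\section{Dynamic Regret}\label{sec:upper}

Our upper bound is the following.

\begin{theorem}\label{thm:upper}
Let $W\ge1$, and let the costs $\beta_n$ be arbitrary.
\begin{enumerate}
\item[(i)] For every request sequence,
\[Reg(ASC)\le\min\{\beta H_T,\ 4\beta MT/W\}.\]
\item[(ii)] Under (B), also $Reg(ASC)\le16\beta\kappa H_T/W$. If in addition $W\ge8\kappa$ and every $W$ consecutive slots contain at most $W/(8\kappa)$ replacements, then $Reg(ASC)=0$.
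\item[(iii)] Under (A), also
\[Reg(ASC)\le\frac{\beta}{W}\min\big\{20\sqrt{\kappa H_TT},\ 4\kappa T\big\}.\]
\end{enumerate}
In particular, $Reg(ASC)\le20\Psi$ under each condition.
\end{theorem}

The first bound in (i) is already half of the last term of \eqref{eq:old}. The proof has two steps. We first modify $X^*_{1:T}$ so that it passes through every $\Theta_{s_j}$, which bounds the regret by a sum of stage penalties. We then bound each penalty using Lemma~\ref{lem:slots}.

\subsection{Reducing the Regret to Stage Penalties}

Let $\phi(d):=d(d+1)/2$ under (A), $\phi(d):=d$ under (B), and $\phi(d):=0$ under (C).

\begin{lemma}\label{lem:growth}
Every feasible $Y$ satisfies $e_t(Y)\ge\phi(|\Theta_t\setminus Y|)$.
\end{lemma}
\begin{IEEEproof}
Let $\mu\ge0$ be the $(M+1)$th largest entry of $\Lambda_t$. Each service outside $\Theta_t$ has at most $\mu$ requests, and $|Y\setminus\Theta_t|\le|\Theta_t\setminus Y|$. Hence
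\begin{equation}
e_t(Y)\ge\sum_{n\in\Theta_t\setminus Y}(\lambda_{n,t}-\mu). \label{eq:margin}
\end{equation}
The summands are nonnegative integers. They are positive under (B), and positive and distinct under (A).
\end{IEEEproof}

Put $d_t:=|\Theta_t\setminus X^*_t|$. The penalty of stage $j$ is
\[
\pi_j:=\beta\min_{a,u}\Big(2d_u+2V(a,s_j)-\frac1\kappa\sum_{t=a}^{s_j}\phi(d_t)\Big),
\]
where the minimum is over $s_{j-1}<a\le u\le s_j$.

\begin{lemma}\label{lem:splice}
We have $Reg(ASC)\le\beta H_T$ and $Reg(ASC)\le\sum_{j=1}^J\pi_j$.
\end{lemma}
\begin{IEEEproof}
Call a feasible sequence \emph{synchronized} if it equals $\Theta_{s_j}$ in slot $s_j$ for all $1\le j\le J$. The cost of such a sequence splits over the stages, so ASC plays a cheapest synchronized sequence. The sequence $\Theta_{1:T}$ is synchronized and costs at most $C_0+\beta H_T$. Since $C(X^*_{1:T})\ge C_0$, the first claim follows.

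For the second claim, take any feasible $Y_{1:T}$ and slots $1\le a\le u\le b<T$. Replace $Y_t$ by $\Theta_t$ for $a\le t\le b$. By the triangle inequality,
\begin{align*}
c(Y_{a-1},\Theta_a)&\le\sum_{t=a}^uc(Y_{t-1},Y_t)+c(Y_u,\Theta_u)+c(\Theta_u,\Theta_a),\\
c(\Theta_b,Y_{b+1})&\le c(\Theta_b,\Theta_u)+c(\Theta_u,Y_u)\\
&\qquad+\sum_{t=u+1}^{b+1}c(Y_{t-1},Y_t).
\end{align*}
Together, the two sums are the instantiating cost of $Y$ in slots $a,\dots,b+1$. Both $c(Y_u,\Theta_u)$ and $c(\Theta_u,Y_u)$ are at most $\beta|\Theta_u\setminus Y_u|$. All the sets $\Theta_t$ with $t\ge1$ have size $M$, so
\[
c(\Theta_u,\Theta_a)+c(\Theta_b,\Theta_u)\le\beta V(a,u)+\beta V(u,b)=\beta V(a,b).
\]
Following $\Theta_t$ from slot $a$ to slot $b$ costs at most another $\beta V(a,b)$. By \eqref{eq:excess}, the replacement raises the total cost by at most
\[
2\beta|\Theta_u\setminus Y_u|+2\beta V(a,b)-\alpha\sum_{t=a}^be_t(Y_t).
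\]
This bound depends on $Y$ only through $Y_{a:b}$.

Start from $X^*_{1:T}$ and make one such replacement in each stage $j$, with $b=s_j$ and with $a,u$ attaining $\pi_j$. The intervals are disjoint, so by Lemma~\ref{lem:growth} the $j$th replacement adds at most $\pi_j$. The resulting sequence is synchronized.
\end{IEEEproof}

\subsection{Bounding the Penalties}

\begin{lemma}\label{lem:penalty}
Assume (A) or (B). If an integer $\delta\ge0$ satisfies
\[
\phi(\delta+1)\ge4\kappa\rho_j\quad\text{and}\quad\frac{\phi(\delta+1)}{\delta+1}\ge\frac{8\kappa}{W},
\]
then $\pi_j\le2\beta\delta$.
\end{lemma}
\begin{IEEEproof}
Both $\phi(d)$ and $\phi(d)/d$ are nondecreasing for $d\ge1$. In particular, $\phi(d_t)/\kappa\ge4\rho_j$ whenever $d_t>\delta$.

Suppose that some slot of stage $j$ has $d_t\le\delta$, and let $a=u$ be the last such slot. By Lemma~\ref{lem:slots},
\[
\frac1\kappa\sum_{t=a}^{s_j}\phi(d_t)\ge4\rho_j(s_j-a)\ge2V(a,s_j).
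\]
Hence $\pi_j\le2\beta d_u\le2\beta\delta$.

Otherwise, let $a=s_{j-1}+1$, and let $u$ minimize $d_t$ over the stage, so that $d_u>\delta$. The stage has $\ell\ge W/2$ slots, and $2V(a,s_j)\le2\rho_j\ell\le\ell\phi(d_u)/(2\kappa)$. Therefore
\[
\frac{\pi_j}{\beta}\le2d_u-\frac{\ell\phi(d_u)}{2\kappa}\le2d_u-\frac{W\phi(d_u)}{4\kappa}\le0,
\]
where the last step uses $\phi(d_u)/d_u\ge8\kappa/W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Taking $a=u=s_j$ gives
\begin{equation}
\pi_j\le\beta\max_{0\le d\le M}\big(2d-\phi(d)/\kappa\big). \label{eq:point}
\end{equation}
This is at most $2\beta M$. Under (A) it is also at most $\beta\max_d(2d-d^2/(2\kappa))=2\beta\kappa$. With Lemma~\ref{lem:splice} and $J\le2T/W$, this proves (i) and the second bound in (iii).

Let $x_j:=4\kappa\rho_j=8\kappa V_j/W$. For (ii), we use $\phi(d)=d$. If $W<8\kappa$, then $\beta H_T\le8\beta\kappa H_T/W$ and (i) suffices. If $W\ge8\kappa$, Lemma~\ref{lem:penalty} applies with $\delta=\max\{0,\lceil x_j\rceil-1\}\le x_j$. Thus
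\[
Reg(ASC)\le2\beta\sum_jx_j\le16\beta\kappa H_T/W.
\]
If every $V_j$ is at most $W/(8\kappa)$, then $\delta=0$ in every stage, and the regret is zero.

For the first bound in (iii), Lemma~\ref{lem:penalty} applies with $\delta=\max\{\lfloor\sqrt{2x_j}\rfloor,\lfloor16\kappa/W\rfloor\}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:slots} give
\begin{align*}
Reg(ASC)&\le8\beta\sqrt{\frac{\kappa}{W}}\sum_j\sqrt{V_j}+\frac{32\beta\kappa J}{W}\\
&\le\frac{8\sqrt2\,\beta\sqrt{\kappa H_TT}}{W}+\frac{64\beta\kappa T}{W^2}.
\end{align*}
Because also $Reg(ASC)\le\beta H_T$, the last term can be replaced by its minimum with $\beta H_T$. That minimum is at most the geometric mean $8\beta\sqrt{\kappa H_TT}/W$. Finally, $8\sqrt2+8<20$.
\end{IEEEproof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight.

\begin{theorem}\label{thm:lower}
Let $W\ge1$ and $\beta_n=\beta$ for all $n$. Suppose that
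\begin{equation}
\begin{gathered}
N\ge2M,\quad\kappa\ge6,\quad U\ge5M^2,\quad H_T\ge2M,\\
\min\{T,\kappa H_T\}\ge48(W+\kappa).
\end{gathered}\label{eq:range}
\end{equation}
Fix one of (A), (B) and (C). For every randomized online algorithm $\xi$, even one that knows all parameters, there is a request sequence that satisfies this condition, has path length at most $H_T$ and at most $U$ requests per slot, and gives
\[
Reg(\xi)\ge10^{-6}\min\{\Psi,\alpha UT\}.
\]
Under (B) and (C), it suffices that $U\ge5M$ in \eqref{eq:range}.
\end{theorem}

The empty cache costs at most $\alpha UT$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the minimax regret has order $\min\{\Psi,\alpha UT\}$ throughout the range \eqref{eq:range}. We have not optimized the constants.

Some restrictions of this kind are necessary. We always have $H_T\ge M$, and (A) forces $U\ge M(M+1)/2$. ASC has zero regret if $T\le W$. Under (B), it also has zero regret if $W\ge8\kappa H_T$, by Theorem~\ref{thm:upper}, or if $\kappa\le1/2$, by \eqref{eq:point}.

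We first construct random request sequences, then bound the regret on them, and finally choose their parameters.

\subsection{The Request Sequences}

Let $\bar g:=\lfloor\min\{\kappa/6,U/(5M)\}\rfloor\ge1$. The construction has three positive integer parameters: a number of pairs $d\le M$, a gap $g\le\bar g$, and a number of episodes $L$. Under (A), we require $d\le g$. Set
\[
m:=\Big\lfloor\frac{\kappa}{6g}\Big\rfloor,\quad R:=\Big\lceil\frac\kappa g\Big\rceil,\quad k:=\Big\lceil\frac W{2m}\Big\rceil,\quad P:=W+\frac\kappa g.
\]
We require $4PL\le T$. Note that $m\ge1$ and $m\ge\kappa/(12g)$.

Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_{L+1}$. They determine a sequence $\sigma_t\in\{-1,0,1\}$. Episode $j=1,\dots,L$ has three phases.
\begin{enumerate}
\item \emph{Settling:} $R$ slots with $\sigma_t=\varepsilon_j$.
\item \emph{Probing:} $m$ slots with $\sigma_t=-\varepsilon_j$. Let $t_j$ be the last of these slots.
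\item \emph{Waiting:} $2km\ge W$ slots. Under (A) and (B), repeat $k$ times the pattern of $m$ slots with $\sigma_t=-\varepsilon_j$ followed by $m$ slots with $\sigma_t=\varepsilon_j$. Under (C), set $\sigma_t=0$.
\end{enumerate}
A final settling phase with sign $\varepsilon_{L+1}$ lasts until slot $T$. Each episode has at most $W+\kappa/g+1+3m\le2P$ slots, so this final phase has at least $2P\ge R$ slots.

For $i=1,\dots,d$, two \emph{paired} services $i^+$ and $i^-$ receive
\[
\lambda_{i^\pm,t}=2g\pm\gamma_i\sigma_t
\]
requests. Another $M-d$ \emph{permanent} services have constant counts, and the remaining services have no requests. Under (A), let $\gamma_i=g+i-1$, and let the permanent counts be $3g+d,\dots,3g+M-1$. Under (B) and (C), let $\gamma_i=g$, and let every permanent count be $3g$. In all cases, $g\le\gamma_i\le2g$.

\begin{lemma}\label{lem:valid}
Every realization satisfies the chosen condition and has at most $U$ requests per slot. Its path length is at most $M+24dgPL/\kappa$ under (A) and (B), and at most $M+6dL$ under (C).
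\end{lemma}
\begin{IEEEproof}
Under (A), the positive counts in each slot are $g-d+1,\dots,g$ and $3g,\dots,3g+M-1$. They are distinct, and their sum is at most $4gM+M^2/2\le U$. Under (B), the top $M$ counts equal $3g$ and the others are at most $g$. Under (B) and (C), the sum is at most $4gM\le U$.

The set $\Theta_t$ contains the permanent services and depends only on $\sigma_t$. Each change of $\sigma_t$ thus adds at most $2d$ to the path length. Counting the transition into the next settling phase, an episode has at most $2k+1\le W/m+3\le12gP/\kappa$ changes under (A) and (B), and at most three under (C).
\end{IEEEproof}

\subsection{Bounding the Regret on These Sequences}

The best cache in slot $t_j$ depends on $\varepsilon_{j+1}$, which lies beyond the window. The next lemma shows that a wrong guess cannot be compensated in other slots or by other services.

\begin{lemma}\label{lem:dual}
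For every online algorithm, the regret averaged over the signs is at least $\beta dL/12$.
\end{lemma}
\begin{IEEEproof}
For a paired service $i^\pm$, put $\eta_j:=\pm\varepsilon_j$. Define a comparator $Y_{1:T}$ that always caches the permanent services. In the $j$th settling phase, it caches the paired services with $\eta_j=1$. In the $j$th probing and waiting phases, it caches those with $\eta_{j+1}=1$. Then $|Y_t|=M$ for all $t\ge1$. Write $x_{n,t}$ and $y_{n,t}$ for the indicators of $X_t$ and $Y_t$, and put $r_{n,t}:=\lambda_{n,t}-2g$.

For each service $n$, we will construct $\omega_{n,1},\dots,\omega_{n,T+1}\in[0,\kappa]$ with $\omega_{n,T+1}=0$. With
\[
q_{n,t}:=r_{n,t}+\omega_{n,t+1}-\omega_{n,t},
\]
these numbers will have three properties.
\begin{itemize}
\item[(a)] If $Y$ loads $n$ in slot $t$, then $\omega_{n,t}=\kappa$. If $Y$ evicts $n$ in slot $t$, then $\omega_{n,t}=0$.
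\item[(b)] If $y_{n,t}=1$, then $q_{n,t}\ge0$. If $y_{n,t}=0$, then $q_{n,t}\le0$.
\item[(c)] If $n$ is paired, then $|q_{n,t_j}|\ge gm$ for $j=1,\dots,L$.
\end{itemize}

We first show that they imply the lemma. Since $0\le\omega_{n,t}\le\kappa$,
\[
\kappa\max\{x_{n,t}-x_{n,t-1},0\}\ge\omega_{n,t}(x_{n,t}-x_{n,t-1}).
\]
By (a), equality holds with $y$ in place of $x$. Also $\sum_n(y_{n,t}-x_{n,t})\ge0$, so
\[
\sum_n\lambda_{n,t}(y_{n,t}-x_{n,t})\ge\sum_nr_{n,t}(y_{n,t}-x_{n,t}).
\]
Summing by parts, with $x_{n,0}=y_{n,0}=\omega_{n,T+1}=0$, and then using (b), we obtain
\begin{align*}
C(X_{1:T})-C(Y_{1:T})&\ge\alpha\sum_{n,t}q_{n,t}(y_{n,t}-x_{n,t})\\
&=\alpha\sum_{n,t}|q_{n,t}|\,|y_{n,t}-x_{n,t}|.
\end{align*}
The waiting phase has at least $W$ slots, so $X_{t_j}$ is independent of $\varepsilon_{j+1}$. Each of the $2d$ paired services therefore has $x_{n,t_j}\ne y_{n,t_j}$ with probability $1/2$. By (c), the expected difference in cost is at least $\alpha gm\,dL\ge\beta dL/12$. The offline optimum costs no more than $Y_{1:T}$.

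It remains to construct the numbers, and we drop the index $n$. For a service without requests, take $\omega_t=0$ throughout. For a permanent service, take $\omega_1=\kappa$ and $\omega_{t+1}=\max\{0,\omega_t-r_t\}$. Then $q_t\ge0$, and $\omega_{T+1}=0$ because $r_t\ge g$ and $T\ge R$.

For a paired service with coefficient $\gamma$, start from $\omega_1=\kappa$. In the $j$th settling phase, $r_t=\gamma\eta_j$. There we let $\omega_{t+1}$ be $\omega_t-r_t$ clipped to $[0,\kappa]$, which gives (b). Since $\gamma R\ge\kappa$, this phase ends with $\omega=0$ if $\eta_j=1$, and with $\omega=\kappa$ if $\eta_j=-1$. The comparator changes only in slot $1$ and in the first slot of a probing phase, so (a) holds.

In the probing and waiting phases, let $\omega_{t+1}=\omega_t-r_t$, except that
\[
\omega_{t_j+1}=\omega_{t_j}-r_{t_j}+\gamma m\eta_{j+1}.
\]
Then $q_{t_j}=\gamma m\eta_{j+1}$, and $q_t=0$ in the other slots of these phases. This gives (b) and (c). To check the range, measure $\omega$ inward from the endpoint of $[0,\kappa]$ at which settling ended. This displacement lies in $[0,\gamma m]$ during probing, and it equals $0$ or $2\gamma m$ after slot $t_j$. During waiting, it either stays fixed or repeatedly rises by $\gamma m$ and returns. It therefore remains in $[0,3\gamma m]$, and $3\gamma m\le6gm\le\kappa$.

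Finally, reset $\omega_{T+1}$ to $0$. If $\eta_{L+1}=1$, this changes nothing. Otherwise $y_T=0$, and the reset only lowers $q_T$, so (b) is preserved.
\end{IEEEproof}

\subsection{Choosing the Parameters}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:dual}, some realization of the signs gives regret at least $\beta dL/12$. Write $\Psi':=\min\{\Psi,\alpha UT\}$. We repeatedly use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

\emph{Conditions (A) and (B).} Let $T_0:=\min\{T,\kappa H_T\}$ and $z:=\kappa H_T/T_0\ge1$. Choose
\[
d=\begin{cases}\min\{M,\lfloor\kappa/6\rfloor,\lfloor\sqrt z\rfloor\}&\text{under (A)},\\ \min\{M,\lfloor z\rfloor\}&\text{under (B)},\end{cases}
\]
and let $g=\min\{\bar g,\lfloor z/d\rfloor\}$ and $L=\lfloor T_0/(48P)\rfloor$. Under (A), we have $d\le g$, because $d^2\le z$ and $U/(5M)\ge M$. By \eqref{eq:range}, $L\ge1$, and clearly $4PL\le T$. Since $dg\le z$, Lemma~\ref{lem:valid} bounds the path length by $M+H_T/2\le H_T$. Using $P\le2\max\{W,\kappa/g\}$, the regret is at least
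\begin{equation}
\frac{\beta dT_0}{1152P}\ge\frac1{2304}\min\Big\{\frac{\beta dT_0}{W},\ \alpha dgT_0\Big\}. \label{eq:two}
\end{equation}

We claim that $\beta dT_0/W\ge\Psi'/12$. If $z=1$, the left side equals $\beta\kappa H_T/W$. If $z>1$, then $T_0=T$ and $z=\kappa H_T/T$. The claim then follows from $d\ge\min\{M,\kappa/12,\sqrt z/2\}$ under (A), and from $d\ge\min\{M,z/2\}$ under (B).

Next, we claim that $\alpha dgT_0\ge\Psi'/144$. If $dg\ge z/2$, the left side is at least $\beta H_T/2$. So suppose that $dg<z/2$. Then $T_0=T$ and $g=\bar g$. If $\bar g=\lfloor\kappa/6\rfloor$, then $\alpha g\ge\beta/12$, and the claim follows from the previous one and $W\ge1$.

In the remaining case, $g=\lfloor U/(5M)\rfloor<\lfloor\kappa/6\rfloor$, and we show that $d=M$. Under (B), $d<M$ would give $d=\lfloor z\rfloor\ge z/2$. Under (A), we have $M\le g<\lfloor\kappa/6\rfloor$, so $d<M$ would give $d=\lfloor\sqrt z\rfloor$ and $dg\ge d(d+1)\ge(d+1)^2/2>z/2$. Both contradict $dg<z/2$. Hence $d=M$ and $\alpha dgT_0\ge\alpha UT/10$.

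By \eqref{eq:two}, the regret is at least $\Psi'/(2304\cdot144)\ge10^{-6}\Psi'$.

\emph{Condition (C).} Choose $g=\bar g$,
\[
L=\min\Big\{\Big\lfloor\frac T{4P}\Big\rfloor,\Big\lfloor\frac{H_T}{12}\Big\rfloor\Big\},\quad d=\min\Big\{M,\Big\lfloor\frac{H_T}{12L}\Big\rfloor\Big\}.
\]
These are positive by \eqref{eq:range}, and the path length is at most $M+6dL\le H_T$. We have $dL\ge\min\{MT/(8P),H_T/24\}$. Since $\alpha\bar gM\ge\min\{\beta M/12,\alpha U/10\}$,
\[
\frac{\beta MT}{P}\ge\frac12\min\Big\{\frac{\beta MT}{W},\ \alpha\bar gMT\Big\}\ge\frac{\Psi'}{24}.
\]
The regret is therefore at least $\beta dL/12\ge\Psi'/2304$.
\end{IEEEproof}

\subsection{The Case Without Predictions}

\begin{theorem}\label{thm:zero}
Let $W=0$ and $\Psi_0:=\min\{(\beta+\alpha U)H_T,\ \alpha UT\}$. Some deterministic algorithm has regret at most $\Psi_0$ on every request sequence. If $\beta_n=\beta$ for all $n$ and \eqref{eq:range} holds with $W$ replaced by $1$, then every randomized algorithm has regret at least $10^{-8}\Psi_0$ on some sequence that satisfies (A) and the bounds $H_T$ and $U$.
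\end{theorem}
\begin{IEEEproof}
The rule $X_t=\Theta_{t-1}$ pays at most $\beta H_T$ for instantiation. Its excess is at most $U$ in each slot, and it is zero unless $\Theta_t\ne\Theta_{t-1}$. By \eqref{eq:excess}, the regret is at most $(\beta+\alpha U)H_T$. The empty cache gives the other bound.

For the lower bound, first suppose that $U\le64\kappa$. An algorithm with window $0$ is also one with window $1$. At $W=1$, we have $\Psi_A\ge\beta\min\{H_T,T\}\ge\Psi_0/65$, so Theorem~\ref{thm:lower} suffices.

Now suppose that $U>64\kappa\ge384$. Give service $n\le M+1$ a base count of $M+2-n$, and give the other services a base count of $0$. These counts sum to at most $U/2$. Let $L=\min\{T,\lfloor H_T/4\rfloor\}$. In each slot $t\le L$, independently choose a uniform service from $\{1,\dots,2M\}$, and replace its count by $S:=\lfloor U/2\rfloor>M+1$. After slot $L$, repeat $\Lambda_L$.

This sequence satisfies (A) and has at most $U$ requests per slot. Each $\Theta_t$ contains $\{1,\dots,M-1\}$, so the path length is at most $M+2L\le H_T$. Following $\Theta_t$ costs at most $C_0+\beta(M+L)$.

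In each slot $t\le L$, the algorithm misses the chosen service with probability at least $1/2$. The $(M+1)$th largest count is at most $2$, so by \eqref{eq:margin} a miss has excess at least $S-2\ge0.49U$. The expected regret is thus at least $0.245\,\alpha UL-\beta L-\beta M$.

We have $\beta L\le\alpha UL/64$. If $L=T$, then $L\ge48\kappa$ and $\beta M\le\alpha UL/48$. Otherwise, $H_T\ge48$ gives $M\le H_T/2\le3L$, so $\beta M\le3\alpha UL/64$. In either case, the regret is at least $\alpha UL/6$. Since $L\ge\min\{T,H_T/5\}$ and $\beta\le\alpha U$, this is at least $\Psi_0/60$.
\end{IEEEproof}

\section{An Efficient Implementation for ASC}\label{sec:impl}

ROSC takes $O(\max\{WN\log N,KMN\})$ time per slot, and \cite{fhm} uses $K=\sqrt T$ to obtain sublinear regret. The average running time of ASC is independent of $T$ and logarithmic in $W$.

\begin{theorem}
ASC can be implemented in $O(MN\log(NW))$ amortized time per slot.
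\end{theorem}
\begin{IEEEproof}
Selecting $\tau$ takes $O(WN\log N)$ time, and the resulting stage has at least $W/2$ slots. We compute the plan for slots $s+1,\dots,\tau$ as a minimum-cost flow.

Create nodes $o_t$ and $(n,t)$ for $s\le t\le\tau$, and nodes $(n,t)'$ for $s<t\le\tau$. The arc $(n,t)'\to(n,t)$ has capacity $1$ and cost $-\alpha\lambda_{n,t}$, and it represents caching $n$ in slot $t$. All other arcs are uncapacitated. The arc $o_{t-1}\to(n,t)'$ costs $\beta_n$. The arcs $(n,t-1)\to(n,t)'$, $(n,t)\to o_t$ and $o_{t-1}\to o_t$ are free. Supply one unit at $(n,s)$ for each $n\in X_s$, and $M-|X_s|$ units at $o_s$. Demand one unit at $(n,\tau)$ for each $n\in\Theta_\tau$. In the last stage, take $\tau=T$ and demand all $M$ units at $o_T$ instead.

Up to a fixed additive constant, every feasible plan gives an integral flow of the same cost, and every integral flow gives a feasible plan of no greater cost. The network is acyclic and has $O(N(\tau-s))$ arcs. The successive shortest path algorithm with node potentials \cite{amo} finds an optimal integral flow in at most $M$ augmentations. Each takes $O(N(\tau-s)\log(NW))$ time.
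\end{IEEEproof}

\section{Conclusion}\label{sec:end}

We have determined the minimax dynamic regret of the service caching problem of \cite{fhm} up to absolute constants, for every window length and under three conditions on ties. Deterministic algorithms attain the rate, so randomization gains at most a constant factor. The upper bounds hold for all parameters, while the lower bounds require \eqref{eq:range}. We have not determined the rate in the excluded ranges, such as $N<2M$ or $1/2<\kappa<6$. The exact constants and the effect of inaccurate forecasts also remain open.

\end{document}
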